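# SHARP CONDITIONS FOR FINITE OPTIMAL STOPPING RULES IN ELFVING'S PROBLEM WITH INTEGRABLE DISCOUNT

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Offers $y_1,y_2,\dots$ arrive at the times $\tau_1<\tau_2<\cdots$ of a Poisson process of rate one. We may accept one offer, at the moment of its arrival, and for the $n$th we receive
$$x_n=y_nr(\tau_n).$$
This is Elfving's problem [6]. Throughout, the offers are independent of each other and of the arrival times, and are distributed as a non-negative random variable $y$ with distribution $F$ and mean $0<\mu<\infty$. The function $r$ is a *discount*: it is strictly positive, non-increasing, right-continuous and integrable on $[0,\infty)$. We do not require $r(0)=1$, since a constant factor changes nothing.

An *extended rule* is a stopping time $t\le\infty$ of the sequence $(y_n,\tau_n)$, with $x_\infty=0$. It is *finite* if $P(t<\infty)=1$. The supremum of $Ex_t$ is the same over the two classes. Siegmund ([11], Example 6) proved that an extended rule always attains it. That rule may, however, reject every offer, and we ask how far Siegmund's conclusion can be improved from extended rules to finite ones.

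Call the pair $(F,r)$ *defective* if no finite rule is optimal. There are three natural questions.

(a) Which $F$ belong to no defective pair?

(b) Which $r$ belong to no defective pair?

(c) What moments of $y$, and what rates of decay of $r$, exclude defectiveness?

Section 2 answers (a) and (b) by necessary and sufficient conditions. Section 3 applies them to (c), with the following results.

(i) If $r(\sigma)=O(e^{-\epsilon\sqrt\sigma})$ for some $\epsilon>0$, a finite optimal rule exists for every $F$. The function $\epsilon\sqrt\sigma$ cannot be replaced by any function that is $o(\sqrt\sigma)$.

(ii) The condition $E\exp(y^\alpha)<\infty$ guarantees a finite optimal rule for every discount if and only if $\alpha>1/4$. More precisely, the condition
$$E\big[\exp\big(y^{1/4+\theta/(\log\log y)^2}\big);\ y\ge16\big]<\infty$$
does so if and only if $\theta>(\log2)^2/16$.

(iii) Let $q>1$ and $0<\beta<1/2$. The conditions $Ey^q<\infty$ and $r(\sigma)=O(\exp(-\epsilon\sigma^\beta))$ for some $\epsilon>0$ together guarantee a finite optimal rule if and only if
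$$4q\beta(1-\beta)>1.$$

In the three counterexamples $F$ has a non-increasing density, and the probability that the optimal extended rule never stops can be made arbitrarily close to one. In the example for (ii), $y$ has all moments and $r$ decays faster than every power. Section 4 carries the answers to (a) and (c) over to discrete time, with a positive, non-increasing, summable discount sequence.

The closest earlier work concerns the non-summable weight $1/n$. Chow and Dvoretzky [3] and Chow and Lan [4] studied optimal rules for $y_n/n$. For averages $S_n/n$ of iid variables with mean zero, Klass [9] showed that the optimal extended rule can be infinite with positive probability, and that it is finite if the positive part has a moment of some order greater than one. Chow and Cuzick [2] refined the moment condition. By (ii), the dividing line for general integrable discounts lies beyond all power moments. Later work on Poisson problems with discounting, such as [7], solves or approximates the equation for the threshold. We know of no earlier answers to (a)–(c).

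Two devices come from elsewhere. The difference inequality that produces $1/4$ is the one behind the optimality of doubling in linear search [1]. The value $(\log 2)^2/16$ comes from the discrete form of Kneser's oscillation criterion (see [8]). We prove what we need of both.

**2. Two basic criteria.** Put
$$G(x)=P(y\ge x),\qquad H(x)=E(y-x)^+=\int_x^\infty G,\qquad R(\sigma)=\int_\sigma^\infty r.$$
Where $H(x)>0$, put
$$M(x)=x/H(x),\qquad \eta(x)=M(x)G(x)=x/E(y-x\mid y\ge x).$$
The function $M$ is increasing, and $H(\mu/2)\ge\mu/2$. Finally let
$$U(\sigma)=\sup_tE\,y_tr(\sigma+\tau_t),\qquad c=U/r,\qquad u=-\log U.$$
Clearly $0<U\le\mu R$.

We take the following facts from [11] (Theorems 1, 4 and 6 and Example 6). The function $U$ is continuous and satisfies
$$U(\sigma)=E\max\{y_1r(\sigma+\tau_1),\,U(\sigma+\tau_1)\},$$
and the rule
$$s=\text{first }n\ge1\text{ such that }y_n\ge c(\tau_n)$$
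is optimal among extended rules. Moreover, if some finite rule is optimal, then $s$ is finite ([5], Theorem 2, as quoted in Section 1 of [11]).

The equation for $U$ reads $U(\sigma)=\int_\sigma^\infty e^{\sigma-\xi}\{U(\xi)+r(\xi)H(c(\xi))\}\,d\xi$. If $y$ has a finite essential supremum $b$, then $U(\sigma)\le bEr(\sigma+\tau_1)<br(\sigma)$; so in all cases $H(c(\sigma))>0$. Hence $U$ is Lipschitz and satisfies Elfving's equation
$$U'=-rH(c),\qquad u'=1/M(c)\qquad\text{a.e.}\tag{1}$$
The number of $n$ with $y_n\ge c(\tau_n)$ is a Poisson variable, so
$$P(s=\infty)=e^{-\Lambda},\qquad \Lambda=\int_0^\infty G(c(\sigma))\,d\sigma=\int_0^\infty\eta(c(\sigma))u'(\sigma)\,d\sigma.\tag{2}$$
Thus *$(F,r)$ is defective if and only if $\Lambda<\infty$.* Replacing $r$ by $r(\sigma_0+\cdot)$ replaces $c$ by $c(\sigma_0+\cdot)$. For a defective pair, such a shift brings $P(s=\infty)$ as close to one as we please.

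The threshold $c$ need not be monotone. Our first lemma says that every descent of $c$ makes a definite contribution to $\Lambda$.

LEMMA 1. *If $\sigma<\sigma'$ and $A$ is a Borel subset of the interval $(c(\sigma'),c(\sigma))$, then*
$$\int_A\frac{G(x)}{H(x)}\,dx\le\int_\sigma^{\sigma'}G(c(\xi))\,I_A(c(\xi))\,d\xi.$$
*In particular, for all $\sigma<\sigma'$,*
$$H(c(\sigma'))\le H(c(\sigma))\exp\Big(\int_\sigma^{\sigma'}G(c(\xi))\,d\xi\Big).\tag{3}$$

PROOF. Let $h(\xi)$ be the infimum of $c$ on $[\sigma,\xi]$. Since $r$ is non-increasing, $c(\zeta)\ge c(\xi)U(\zeta)/U(\xi)$ for $\zeta\ge\xi$. Therefore
$$h(\xi)\ge h(\zeta)\ge\min\{h(\xi),\,c(\xi)U(\zeta)/U(\xi)\}.$$
It follows that $h$ is Lipschitz on $[\sigma,\sigma']$. It also follows that, almost everywhere, $h'=0$ where $c>h$, and $-h'\le cu'=H(c)$ where $c=h$.

The monotone function $h$ maps $[\sigma,\sigma']$ onto an interval containing $A$, so the substitution $x=h(\xi)$ gives the first assertion. If $c(\sigma')\ge c(\sigma)$, then (3) is trivial. Otherwise take $A$ to be the whole interval and use $G/H=-(\log H)'$ a.e.

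LEMMA 2. *If $\Lambda<\infty$, then $H(c(\sigma))\to0$, so that $c(\sigma)\ge\mu/2$ for large $\sigma$. Moreover, for all $\sigma$,*
$$U(\sigma)\le e^\Lambda H(c(\sigma))R(\sigma),\qquad M(c(\sigma))\le e^\Lambda R(\sigma)/r(\sigma).\tag{4}$$

PROOF. Along some sequence $\sigma_j\to\infty$ we have $G(c(\sigma_j))\to0$. Since $H(x)\le E(y;y\ge x)$, also $H(c(\sigma_j))\to0$, and (3) gives the first assertion. The two inequalities in (4) are equivalent, and the first follows from (3) and $U(\sigma)=\int_\sigma^\infty rH(c)$.

To construct examples we prescribe $c$ and solve (1) for $r$. This is justified by the next lemma, whose uniqueness assertion goes back to [6].

LEMMA 3. *Let $W\ge0$ be locally absolutely continuous, with $W(\sigma)\to0$ and $-W'\le rH(W/r)$ a.e. Then $W\le U$. If $-W'=rH(W/r)$ a.e., then $W=U$.*

PROOF. Since $H$ is non-increasing, $(W-U)'\ge0$ a.e. on $\{W>U\}$. So $(W-U)^+$ is non-decreasing and tends to zero. In the case of equality, $W$ and $U$ may be interchanged.

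For $k\ge k_0$, let $c_k>0$ be non-decreasing with $H(c_k)>0$, and let $w_k$ increase strictly from $w_{k_0}=0$ to infinity. Put $T_{k_0}=0$ and $T_{k+1}=T_k+(w_{k+1}-w_k)M(c_k)$, so that $T_k\to\infty$. On $[T_k,T_{k+1})$ define
$$w(\sigma)=w_k+(\sigma-T_k)/M(c_k),\qquad r(\sigma)=e^{-w(\sigma)}/c_k.\tag{5}$$

LEMMA 4. *The function $r$ of (5) satisfies $\int r\le\sum e^{-w_k}/H(c_k)$. If it is integrable, it is a discount, its threshold equals $c_k$ on $[T_k,T_{k+1})$, and*
$$\Lambda=\sum(w_{k+1}-w_k)\eta(c_k).$$

PROOF. The bound follows by integration, and $r$ is plainly positive, non-increasing and right-continuous. The function $W=e^{-w}$ satisfies $-W'=rH(W/r)$ a.e. Now apply Lemma 3 and (2).

For large $w$ define
$$\eta_*(w)=\inf\{\eta(x):\ x\ge\mu/2,\ H(x)>e^{-w}\}.$$
This function is non-increasing. It is positive, being at least $G(d)/2$, where $H(d)=e^{-w}$.

THEOREM 1. *Given $F$, there is a discount $r$ such that $(F,r)$ is defective if and only if $\int^\infty\eta_*(w)\,dw<\infty$.*

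PROOF. Let $\Lambda<\infty$. By Lemma 2, for large $\sigma$ we have $c(\sigma)\ge\mu/2$ and $H(c(\sigma))>U(\sigma)=e^{-u(\sigma)}$. Hence $\eta(c(\sigma))\ge\eta_*(u(\sigma))$. Since $u\to\infty$, (2) shows that the integral converges.

Conversely, suppose that it converges. For $k\ge k_0$, with $k_0$ large, we choose a non-decreasing sequence $c_k\ge\mu/2$ such that
$$H(c_k)>e^{-k},\qquad \eta(c_k)\le2\eta_*(k).$$
Start with any such $c_{k_0}$. If $\eta(c_k)\le2\eta_*(k+1)$, put $c_{k+1}=c_k$. Otherwise $\eta_*(k+1)<\eta_*(k)$, and we may choose $c_{k+1}$ with the required properties and with $\eta(c_{k+1})<\eta_*(k)$. The last inequality forces $H(c_{k+1})\le e^{-k}$, and hence $c_{k+1}>c_k$. Lemma 4 with $w_k=2(k-k_0)$ now gives an integrable $r$ with $\Lambda\le4\sum\eta_*(k)<\infty$.

In particular, $F$ belongs to no defective pair if $y$ is bounded, or if $E(y-x\mid y\ge x)=O(x)$. This covers the exponential and lognormal laws and the Pareto laws with finite mean.

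For question (b), define the non-decreasing function
$$m(\sigma)=\inf_{\xi\ge\sigma}R(\xi)/r(\xi).$$

THEOREM 2. *Given a discount $r$, there is an $F$ such that $(F,r)$ is defective if and only if $\limsup_{\sigma\to\infty}m(\sigma)/\sigma=\infty$.*

PROOF. Suppose that $\Lambda<\infty$ and that $m(\sigma)\le K\sigma$ for $\sigma\ge1$. Let $D$ be the set of levels through which $c$ descends, that is, the union of the open intervals $(c(\sigma'),c(\sigma))$ with $\sigma<\sigma'$. Countably many of these intervals cover $D$. Making them disjoint and applying Lemma 1 to each piece, we find $\int_DG/H\le\Lambda$. Put
$$Q=\{x>c(0):H(x)>0\}\setminus D.$$
Since $H$ decreases continuously to zero and $G/H=-(\log H)'$ a.e., we have $\int_QG/H=\infty$.

Let $L(x)$ be the Lebesgue measure of $\{\sigma:c(\sigma)\le x\}$. It is non-decreasing, and $EL(y)=\Lambda$ by Fubini's theorem. If $x\in Q$, then $L(x)\le\Lambda/G(x)<\infty$, so $c(\sigma)>x$ for some $\sigma\le L(x)+1$. As $x\notin D$, it follows that $c(\xi)\ge x$ for all $\xi\ge L(x)+1$. By (4),
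$$M(x)\le e^\Lambda m(L(x)+1)\le Ke^\Lambda(L(x)+1),\qquad x\in Q.$$
Because $\int_0^x1/H\le M(x)$, we obtain for every $z\ge0$
$$\int_{Q\cap[0,z]}\frac{dx}{H(x)}\le Ke^\Lambda(L(z)+1).$$
Put $z=y$ and take expectations. This gives $\int_QG/H\le Ke^\Lambda(\Lambda+1)$, a contradiction.

Conversely, let the upper limit be infinite. Choose $1\le T_1<T_2<\cdots\to\infty$ so that $m_k=m(T_k)$ satisfies
$$m_k\ge24\cdot2^kT_k,\qquad m_{k+1}>2m_k,\qquad R(T_{k+1})\le R(T_k)/2.$$
Give mass $p_k=24/m_k$ to the point $b_k=2^{-k}m_k$, and the remaining mass to $0$. The $b_k$ increase, $\sum p_kT_k\le1$, and $p_kb_k=24\cdot2^{-k}$, so the mean is finite.

Starting at $\sigma\in[T_k,T_{k+1})$, use the rule that accepts the first offer which, for some $j$, equals $b_j$ and arrives before $T_j$. With probability at least $e^{-1}$ it has not stopped by any given time. Counting only its return from offers equal to $b_{k+2}$, we get
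$$U(\sigma)\ge e^{-1}p_{k+2}b_{k+2}\{R(\sigma)-R(T_{k+2})\}\ge(3/e)2^{-k}R(\sigma)>b_kr(\sigma).$$
Hence $c>b_k$ on $[T_k,\infty)$ for every $k$. As $c>0$ everywhere, $\Lambda\le\sum p_kT_k\le1$.

**3. Moments and rates of decay.** The examples of this section all come from the following lemma.

LEMMA 5. *For $k\ge k_0$ let $b_{k+1}\ge2b_k>0$ and $p_k>0$, and let $w_k$ be as in (5). Suppose that*
$$\sum p_k=1,\qquad\sum p_kb_k<\infty,\qquad\sum_{k>k_0}w_kb_{k-1}/b_k<\infty.$$
*Let $F$ be the mixture, with weights $p_k$, of the uniform distributions on $[0,b_k]$, and define $w$ and $r$ by (5) with $c_k=b_k$. Then $r=O(e^{-w})$, and on $[T_k,T_{k+1})$*
$$w(\sigma)\ge w_k,\qquad\sigma\le N_kw(\sigma),\qquad\text{where }N_k=\frac{8b_k}{p_{k+1}b_{k+1}}.\tag{6}$$
*If $r$ is integrable, $(F,r)$ is defective.*

PROOF. We have $H(b_k)\ge p_{k+1}(b_{k+1}-b_k)^2/(2b_{k+1})\ge p_{k+1}b_{k+1}/8$, so $M(b_k)\le N_k$. Since $w'\ge1/M(b_k)$ up to time $T_{k+1}$, (6) follows.

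Given $y\ge b_k$, the excess $y-b_k$ is a mixture of uniform variables on the intervals $[0,b_j-b_k]$, $j>k$. Its mean is at least $b_{k+1}/4$. Thus $\eta(b_k)\le4b_k/b_{k+1}$, and Lemma 4 gives $\Lambda<\infty$.

In applying Lemma 5 we specify $p_k$ and $w_k$ only for $k>k_0$. The remaining mass is assigned to $p_{k_0}$.

THEOREM 3. *If the discount satisfies $r(\sigma)=O(e^{-\epsilon\sqrt\sigma})$ for some $\epsilon>0$, then a finite optimal rule exists for every $F$.*

PROOF. If not, $m(\sigma)/\sigma$ is unbounded at infinity by Theorem 2, and in particular $m(\sigma)\to\infty$. Since $(-\log R)'=r/R\le1/m$, we have $-\log R(\sigma)\le\sigma$ for large $\sigma$. At the point $\xi=\sigma+\sigma m(\sigma)$ it follows that $-\log R(\xi)\le2\sigma$. But $-\log R(\xi)\ge\epsilon\sqrt\xi/2$ for large $\xi$. Hence $m(\sigma)\le16\sigma/\epsilon^2$ for large $\sigma$, a contradiction.

EXAMPLE 1. *If $g(\sigma)=o(\sqrt\sigma)$, there is a defective pair with $r(\sigma)=O(e^{-g(\sigma)})$.*

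We may assume that $g(\sigma)\ge2\log(1+\sigma)$. Take $k_0=1$ and $b_1=1$. Given $b_{k-1}$, put $K_k=2^{2k+4}b_{k-1}$. Choose $b_k\ge2b_{k-1}$ so large that $w_k=2^{-k}b_k/b_{k-1}$ exceeds $w_{k-1}+1$ and
$$g(\sigma)\le(\sigma/K_k)^{1/2}\qquad\text{for all }\sigma\ge w_k.$$
Let $p_k=2^{-k}/b_k$. Lemma 5 applies, with $N_k=K_kw_k$. Since $\mu<1$, we have $M(b_j)\ge1$ for all $j$, and so $T_k\ge w_k$. On $[T_k,T_{k+1})$, $k\ge2$, (6) gives $\sigma\le K_kw(\sigma)^2$, whence $w(\sigma)\ge g(\sigma)$. Thus $r=O(e^{-g})$, and $r$ is integrable.

To treat moment conditions we show that every defective pair contains a sequence of gaps like those between the $b_k$. Let $y$ be unbounded, and define $d_n$ by
$$H(d_n)=e^{-n},\qquad n\ge j_0,$$
where $j_0$ is so large that $d_{j_0}$ exists and exceeds $\max(1,\mu/2)$. Put
$$A_j=d_{j+1}/d_{j-1},\qquad A_n^*=\max_{j_0<j\le n}A_j.$$

LEMMA 6. (a) *There is a $\delta>0$ such that, for all $n>j_0$,*
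$$\eta(x)\ge\delta/A_n^*\qquad(\mu/2\le x\le d_n).\tag{7}$$

(b) *Suppose that to every large $n$ is assigned an integer $\pi(n)$, with $j_0<\pi(n)\le n-2$ and $A_{\pi(n)}\to\infty$. Then there are $n_1<n_2<\cdots$ with $\pi(n_{k+1})=n_k$. The positive numbers $a_k=\log d_{n_k+1}$ increase to infinity and satisfy*
$$a_k-a_{k-1}\ge\log A_{n_k}.\tag{8}$$

PROOF. (a) If $d_{j-1}\le x\le d_j$, then
$$d_{j+1}G(x)\ge H(x)-H(d_{j+1})\ge(1-e^{-1})H(x),$$
so $\eta(x)\ge1/(2A_j)$. On $[\mu/2,d_{j_0}]$ we have $\eta\ge G(d_{j_0})/2$. Take $\delta=G(d_{j_0})/2$.

(b) Regard $\pi(n)$ as the parent of $n$. This gives an infinite forest with finitely many roots. Each vertex has finitely many children, because $A_{\pi(n)}\to\infty$. König's lemma provides an infinite branch $(n_k)$, and (8) holds because $n_{k-1}+1\le n_k-1$.

Write
$$\phi_\theta(x)=x^{1/4+\theta/(\log\log x)^2}\quad(x\ge16),\qquad\theta_0=(\log2)^2/16.$$
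The function $\phi_\theta$ is increasing for large $x$. If $a_k=2^kz_k\to\infty$, then for large $k$
$$a_k-a_{k-1}-\log\phi_\theta(e^{a_{k+1}})=2^{k-1}\Big\{2z_k-z_{k-1}-z_{k+1}-\frac{4\theta z_{k+1}}{(\log a_{k+1})^2}\Big\}.\tag{9}$$

THEOREM 4. *If $E[\exp\phi_\theta(y);\,y\ge16]<\infty$ for some $\theta>\theta_0$, then a finite optimal rule exists for every discount.*

PROOF. Suppose not. By Theorem 1, $y$ is unbounded and the monotone function $\eta_*$ is integrable at infinity, so $n\eta_*(n)\to0$. By (7), $A_n^*/n\to\infty$. For every large $n$ we can therefore choose $\pi(n)\le n-2$ with $A_{\pi(n)}\ge3(n+1)$.

By the inequalities of Schwarz and Markov,
$$H(x)\le(Ey^2\,G(x))^{1/2}=O(e^{-\phi_\theta(x)/2}).$$
So $\phi_\theta(d_n)\le3n$ for large $n$, and $A_{\pi(n)}\ge\phi_\theta(d_{n+1})$. Take the sequence $a_k$ of Lemma 6(b). By (8), the left side of (9) is non-negative for large $k$.

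Hence the positive sequence $z_k=2^{-k}a_k$ is eventually strictly concave. It is therefore eventually strictly increasing and is $O(k)$, so that $\log a_{k+1}\sim k\log2$. Since $4\theta/(\log2)^2>1/4$, (9) yields a $\gamma>1/4$ such that, for large $k$,
$$z_{k+1}-z_k\le z_k-z_{k-1}-\gamma z_k/k^2.$$
Put $X_k=k(z_{k+1}-z_k)/z_k$, which is positive for large $k$. Then $(z_k-z_{k-1})/z_k=X_{k-1}/(k-1+X_{k-1})$, and so
$$X_k-X_{k-1}\le\frac{X_{k-1}(1-X_{k-1})}{k-1+X_{k-1}}-\frac\gamma k\le\frac1{4(k-1)}-\frac\gamma k.$$
Summing gives $X_k\to-\infty$, a contradiction.

EXAMPLE 2. *There is a defective pair such that $E[\exp\phi_{\theta_0}(y);\,y\ge16]<\infty$ and $r(\sigma)=O(\sigma^{-N})$ for every $N$. In particular $E\exp(y^{1/4})<\infty$.*

Write $\phi=\phi_{\theta_0}$. With $k_0$ large, put
$$a_k=2^k\sqrt k,\qquad b_k=e^{a_k},\qquad p_k=e^{-k-\phi(b_k)},\qquad w_k=k\phi(b_{k+1}).$$
The moment condition holds because $\sum p_ke^{\phi(b_k)}<\infty$.

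We have $2\sqrt k-\sqrt{k-1}-\sqrt{k+1}\ge k^{-3/2}/4$ and $\log a_{k+1}\ge(k+1)\log2$. The right side of (9) is thus at least
$$2^{k-3}\{k^{-3/2}-(k+1)^{-3/2}\},$$
which exceeds $k$ for large $k$. Hence $w_kb_{k-1}/b_k\le ke^{-k}$, and Lemma 5 applies.

For large $k$,
$$\log N_k\le\log(4/p_{k+1})\le2\phi(b_{k+1})=2w_k/k.$$
By (6), $\log\sigma\le2w(\sigma)/k+\log w(\sigma)$ on $[T_k,T_{k+1})$. So $w(\sigma)/\log\sigma\to\infty$, which gives both the decay and the integrability of $r$.

We now combine the two kinds of hypothesis. For $0<\beta<1/2$ put $B=(1-\beta)/\beta>1$. Then
$$4q\beta(1-\beta)\le1\quad\text{if and only if}\quad q-1\le(B-1)^2/(4B).\tag{10}$$

THEOREM 5. *Let $q>1$, $0<\beta<1/2$ and $4q\beta(1-\beta)>1$. If $Ey^q<\infty$ and the discount satisfies $r(\sigma)=O(\exp(-\epsilon\sigma^\beta))$ for some $\epsilon>0$, then a finite optimal rule exists.*

PROOF. Suppose that $\Lambda<\infty$, so that $y$ is unbounded. We first show that
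$$M(d_{n-1})=e^{n-1}d_{n-1}=O\big((A_n^*)^B\big).\tag{11}$$
Choose $\sigma_0$ such that $c\ge\mu/2$ on $[\sigma_0,\infty)$ and $\int_{\sigma_0}^\infty G(c)\le1$. Let
$$\xi_n=\inf\{\sigma\ge\sigma_0:c(\sigma)>d_n\},$$
which is finite by Lemma 2. Since $G(c)=\eta(c)u'$, (7) gives $u(\xi_n)\le u(\sigma_0)+A_n^*/\delta$.

For $\sigma>\xi_n$, (3) gives $H(c(\sigma))\le e^{1-n}$. So $c\ge d_{n-1}$ and $u'\le1/M(d_{n-1})$ after time $\xi_n$. At the time
$$\zeta_n=\xi_n+A_n^*M(d_{n-1})$$
we therefore still have $u(\zeta_n)=O(A_n^*)$. On the other hand $U\le\mu R$ implies that $u(\sigma)\ge\epsilon\sigma^\beta/2$ for large $\sigma$. Thus $(A_n^*M(d_{n-1}))^\beta=O(A_n^*)$, which is (11).

Next, $H(x)\le x^{1-q}Ey^q$ gives
$$(q-1)\log d_n\le n+O(1).\tag{12}$$
The sum of $\log A_i$ over $n-\sqrt n\le i\le n-2$ is at most $2\log d_{n-1}=O(n)$. So some $i$ in this range has $\log A_i=O(\sqrt n)$. Choose $\pi(n)\le i$ with $A_{\pi(n)}=A_i^*$. Then $d_{\pi(n)+1}\le d_{i+1}=A_id_{i-1}$, and (11) applied to $i$ yields
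$$B\log A_{\pi(n)}\ge n+\log d_{\pi(n)+1}-O(\sqrt n).$$
In particular $A_{\pi(n)}\to\infty$.

Fix $0<\kappa<q-1$. By (12), for large $n$,
$$B\log A_{\pi(n)}\ge\kappa\log d_{n+1}+\log d_{\pi(n)+1}.$$
Hence the sequence of Lemma 6(b) satisfies $B(a_k-a_{k-1})\ge\kappa a_{k+1}+a_k$ for large $k$. In terms of $\lambda_k=a_k/a_{k-1}>1$,
$$\kappa\lambda_{k+1}\le B-1-\frac B{\lambda_k}\le\frac{(B-1)^2}{4B}\lambda_k,$$
the last step by the inequality of the arithmetic and geometric means. Since $\lambda_k$ does not tend to zero, $\kappa\le(B-1)^2/(4B)$. Letting $\kappa\uparrow q-1$ and using (10), we contradict the hypothesis.

EXAMPLE 3. *If $q>1$, $0<\beta<1/2$ and $4q\beta(1-\beta)\le1$, there is a defective pair with $Ey^q<\infty$ and $r(\sigma)=O(\exp(-\sigma^\beta))$.*

Increasing $q$, we may assume equality in (10). Let $\lambda=2B/(B-1)$. Then $(q-1)\lambda^2=B$, and so $B(\lambda-1)=\lambda+(q-1)\lambda^2$. With $k_0$ large, put
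$$a_k=\lambda^k-(B+1)k,\qquad b_k=e^{a_k},\qquad p_k=e^{-k}b_k^{-q},\qquad w_k=e^{-k}b_k/b_{k-1}.$$
Lemma 5 applies, and $Ey^q\le\sum p_kb_k^q<\infty$. Furthermore
$$\begin{aligned}B\log w_k-\log N_k&=B(a_k-a_{k-1})-a_k-(q-1)a_{k+1}-(B+1)k+O(1)\\&=(q-1)(B+1)k+O(1).\end{aligned}$$
So $N_k\le w_k^B$ for large $k$. By (6), $\sigma\le w(\sigma)^{B+1}$ for large $\sigma$. Since $B+1=1/\beta$, this says that $w(\sigma)\ge\sigma^\beta$, as required.

**4. Discrete case.** Now let $x_n=r_ny_n$, where $(r_n)$ is positive, non-increasing and summable. As before, call the pair defective if no finite rule is optimal. Let $U_n$ be the value of the problem after the first $n$ offers have been rejected, and put $c_n=U_n/r_n$. Then $U_n\to0$. By the treatment of the independent case in Section 3 of [11],
$$U_{n-1}=E\max(r_ny,U_n)=U_n+r_nH(c_n),\tag{13}$$
and $s$ is the first $n$ with $y_n\ge c_n$. The general results quoted in Section 2 show that the pair is defective if and only if $\prod(1-G(c_n))>0$.

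THEOREM 6. *Theorems 1, 3, 4 and 5 hold in the discrete case, with $r_n$ and $n$ in place of $r(\sigma)$ and $\sigma$. So do the assertions of Examples 1–3, the bound in Example 3 becoming $O(\exp(-(n/2)^\beta))$.*

PROOF. Suppose first that $(F,(r_n))$ is defective. Divide $[0,\infty)$ into consecutive left-closed intervals of lengths $\ell_n=1/(1-G(c_n))$, and note that $\sum(\ell_n-1)<\infty$. On the $n$th interval let $r=r_n$, and let $W$ decrease linearly from $U_{n-1}$ to $U_n$. Then $r$ is a discount.

By (13), $c_n\le W/r\le c_n+H(c_n)$ on that interval. Since $H(x+H(x))\ge H(x)(1-G(x))$,
$$-W'=r_nH(c_n)(1-G(c_n))\le rH(W/r).$$
Lemma 3 gives $U\ge W$. Hence $c\ge c_n$ on the $n$th interval, and $\Lambda\le\sum\ell_nG(c_n)<\infty$. So $(F,r)$ is defective. The $n$th interval lies within a bounded distance of $n$, so $r$ inherits the decay hypotheses of Theorems 3 and 5. This proves Theorems 3–5 and the necessity in Theorem 1.

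The remaining assertions concern pairs constructed by Lemma 4, for which $c$ is non-decreasing. Take such a defective pair. After a shift, which only decreases $r$, we may assume that $G(c(0))<1$ and $M(c(0))\ge1$. Define $U_0=U(0)$ and, for $n\ge1$,
$$c_n=c\big((n-1)/2\big),\qquad U_n=\frac{U_{n-1}}{1+1/M(c_n)},\qquad r_n=U_n/c_n.$$
The $r_n$ are positive and non-increasing. By (1),
$$\log\big(1+1/M(c_n)\big)\ge\frac1{2M(c_n)}\ge u(n/2)-u((n-1)/2).$$
Hence $U_n\le U(n/2)$ and $r_n\le r((n-1)/2)$, so $(r_n)$ is summable.

The $U_n$ satisfy (13) and tend to zero. They are therefore the values of the discrete problem, because each map $z\mapsto E\max(r_ny,z)$ has Lipschitz constant at most one. Finally $G(c_n)<1$ and $\sum G(c_n)\le1+2\Lambda$, so the discrete pair is defective.

The bound $r_n\le r((n-1)/2)$ gives the stated rates of decay. For Example 1, start from the function $g(\lfloor2\sigma\rfloor+1)$.

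## REFERENCES

[1] Beck, A. and Newman, D. J. (1970). Yet more on the linear search problem. *Israel J. Math.* **8** 419–429.

[2] Chow, Y. S. and Cuzick, J. (1979). Moment conditions for the existence and nonexistence of optimal stopping rules for $S_n/n$. *Proc. Amer. Math. Soc.* **75** 300–307.

[3] Chow, Y. S. and Dvoretzky, A. (1969). Stopping rules for $x_n/n$ and related problems. *Israel J. Math.* **7** 240–248.

[4] Chow, Y. S. and Lan, K. K. (1975). Optimal stopping rules for $X_n/n$ and $S_n/n$. In [10], 159–177.

[5] Chow, Y. S. and Robbins, H. (1967). On values associated with a stochastic sequence. *Proc. Fifth Berkeley Symp. Math. Statist. Prob.* **1** 427–440.

[6] Elfving, G. (1967). A persistency problem connected with a point process. *J. Appl. Probability* **4** 77–89.

[7] Faller, A. and Rüschendorf, L. (2011). On approximative solutions of optimal stopping problems. *Adv. Appl. Probability* **43** 1086–1108.

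[8] Hinton, D. B. and Lewis, R. T. (1978). Spectral analysis of second order difference equations. *J. Math. Anal. Appl.* **63** 421–438.

[9] Klass, M. J. (1973). Properties of optimal extended-valued stopping rules for $S_n/n$. *Ann. Probability* **1** 719–757.

[10] Puri, M. L., ed. (1975). *Statistical Inference and Related Topics*. Academic Press, New York.

[11] Siegmund, D. O. (1967). Some problems in the theory of optimal stopping rules. *Ann. Math. Statist.* **38** 1627–1640.
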